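# UNIFORM SOBOLEV BOUNDS FOR A GRADIENT METHOD FOR RELAXED SEMILINEAR PARABOLIC CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a distributed control problem for a semilinear parabolic equation with smooth data, in at most three space dimensions and without state constraints. The control enters the equation and the cost through additive terms that do not involve the state and need not be convex. The relaxed problem is written in Gamkrelidze form and treated by a gradient method whose steps are measured by the mean source that the control produces. For a scalar control entering affinely, this is the gradient projection method. We assume a mild condition on the convex envelope of the control terms, and strong convexity of the Hamiltonian in the state at the finitely many singular values of the adjoint. We prove that, if the initial source has bounded variation, the mean sources and the Gamkrelidze weights remain bounded in a fractional Sobolev space throughout the iteration. For an arbitrary initial source they are relatively compact in $L^2$, and all accumulation points satisfy the strong minimum principle. Convexity of the problem, a Tikhonov term, a bang-bang property and second order sufficient conditions are not required. For a linear equation with strongly convex state cost, and an initial source of bounded variation, we obtain convergence in norm at an algebraic rate. Examples show that the condition on the Hamiltonian cannot be omitted and that the Sobolev space cannot be replaced by $BV$.

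**Key Words.** Optimal control, parabolic equations, Gamkrelidze controls, singular controls, gradient projection, strong compactness, mean porosity.

## 1. Introduction

We consider a nonconvex distributed control problem for a semilinear parabolic equation, and ask whether a gradient method applied to it can develop ever finer oscillations. Because of this possibility, convergence theorems for such methods have been stated in terms of relaxed controls since the work of Williamson and Polak [17]. The theorems of Chryssoverghi [3] for parabolic problems accordingly have two parts. One concerns strong accumulation points, whose existence is assumed. The other concerns relaxed accumulation points, which always exist but are only shown to satisfy a weak minimum principle. For problems without classical solutions, [3] proposes to compute the two atoms and the weight of a Gamkrelidze control, in the expectation that these functions may be piecewise smooth and can be approximated without oscillation. This expectation is not proved there. The difficulty is that the Hamiltonian does not depend on the weight wherever the optimal control is non-classical. The weight is thus a singular control, and nothing obvious prevents it from oscillating in its turn.

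We prove that such oscillations do not occur, in the following setting. The dimension is $d\le3$, the data are smooth, there are no state constraints, and the control enters through additive terms $\phi(u)$ in the equation and $\psi(u)$ in the cost. We impose two assumptions, stated in Section 2. Assumption (A1) holds for all analytic $\phi,\psi$ on a compact semialgebraic control set. Assumption (A2) is a strengthened generalized Legendre–Clebsch condition that can be checked on the data. For a tracking cost with no control cost, or with the standard double-well control cost, it places no restriction on the nonlinearity of the equation. The method iterates on the mean source $w$ of the Gamkrelidze control. If $\omega(w,\ell)$ denotes the mean square oscillation of $w$ at scales below $\ell$, our main result (Theorem 6.1) is

$$\omega(w_k,\ell)\le C\ell^{\theta}+\omega\big(w_0,\min\{\ell,2k^{-1/5}\}\big),$$

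where $C$ and $\theta>0$ depend neither on $k$ nor on $w_0$. Hence strong accumulation points always exist, and the iterates are bounded in some $H^s(Q)$, $s>0$, when $w_0$ has bounded variation. The estimate covers bang-bang, singular and chattering regions together, and does not presuppose that the states converge. The exponent obtained is very small. The estimate concerns the undiscretized method. For inexact iterations, such as progressively refined discretizations, we prove compactness when the step is fixed and small and the errors decay geometrically.

In a general Hilbert space, gradient projection may fail to converge in norm even for a convex problem [9]. The strong convergence results known to us for control problems without a coercive control cost rely on growth or bang-bang conditions at the solution [5], [15], or on a combination of these with a source condition [14]. For nonconvex control costs, [13] studies weak limit points and obtains strong convergence under further hypotheses. We know of no earlier bound of positive Sobolev order for the iterates in the singular parabolic case. That dissipative dynamics can prevent the formation of microstructure was shown for one-dimensional viscoelasticity in [7].

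Several ingredients are borrowed. The algorithm is the proximal gradient method of [8], applied to the convex envelope. Difference quotients for higher order variational inequalities go back to [6], and weighted energy estimates with absorption are used in [1]. The measure estimate in Lemma 4.3 adapts the mean porosity argument of [10], and Lemma 3.2 is a version of the Lipschitz property of hysteresis operators [11]. What is new is the analysis of the history of the iteration in Sections 5 and 6. Outside a small set, either the control has recently been forced to a regular value, which erases earlier oscillations, or the point has been in a singular region long enough for them to be damped.

## 2. The continuous optimal control problem

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz domain, let $Q=\Omega\times(0,T)$, and set

$$Ly=y_t-\sum_{i,j}\partial_i(a_{ij}(x,t)\partial_jy),$$

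with formal adjoint $L^*$. For a measurable control $u$ with values in a compact set $U\subset\mathbb R^{d'}$, the state equation and the cost are

$$Ly=f(x,t,y)+\phi(u)\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y^0,$$

$$\int_Q[g(x,t,y)+\psi(u)]\,dxdt+\int_\Omega z^Ty(T)\,dx.$$

The functions $a_{ij}=a_{ji}$, $f$, $g$ are of class $C^\infty$ on the whole space, $(a_{ij})$ is positive definite on $\bar Q$, and $f_y$ is bounded above on $\bar Q\times\mathbb R$. The functions $\phi,\psi:U\to\mathbb R$ are continuous, and $y^0,z^T\in L^\infty(\Omega)$. The Hamiltonian is $H=z(f+\phi)+g+\psi$.

A *relaxed control* is a weakly measurable family $r(x,t)$ of probability measures on $U$. It acts by replacing $\phi(u)$ and $\psi(u)$ with their means, so the state depends only on the *mean source* $w=\int\phi\,dr$. On $K=[\min\phi,\max\phi]$ define the continuous convex function

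$$\Psi(w)=\min\Big\{\int\psi\,dr:\int\phi\,dr=w\Big\}.$$

The relaxed problem amounts to minimizing

$$J(w)=\int_Q[g(x,t,y_w)+\Psi(w)]\,dxdt+\int_\Omega z^Ty_w(T)\,dx$$

over the set $W$ of measurable functions $w:Q\to K$, where $y_w$ is the state with source $w$.

For $z\in\mathbb R$, let $M(z)$ be the set of minimizers of $zw+\Psi(w)$ over $K$. This is a maximal nonincreasing graph. Let $P$ be the set of *singular values*, that is, of those $p$ for which $M(p)=[a_p,b_p]$ with $a_p<b_p$. We use the convention $\operatorname{dist}(z,\emptyset)=\infty$. In Sections 2–6 we assume the following.

**(A1)** The set $P$ is finite, and for some $\kappa\in(0,1]$ we have $|M(z)-M(z')|\le C|z-z'|^\kappa$ on each component of $\mathbb R\setminus P$.

**(A2)** For each $p\in P$, we have $pf_{yy}+g_{yy}\ge c_0>0$ on $\bar Q\times\mathbb R$.

Assumption (A1) holds if $U$ is semialgebraic and $\phi,\psi$ are analytic near $U$. Indeed, $M$ is then bounded, monotone and globally subanalytic, so it has finitely many jumps, is Lipschitz near infinity, and is Hölder continuous between the jumps by Łojasiewicz' inequality (see [4]). We shall use the following consequence of (A1). If $v\in M(z)$ and $v'\in M(z')$, then

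$$v'-v\le C|z-z'|^\kappa,\quad\text{unless }z'\le p\le z\text{ for some }p\in P.\tag{2.1}$$

If $w\in K$ lies in no interval $(a_p,b_p)$, then $(w,\Psi(w))$ is an extreme point of the convex hull of $(\phi,\psi)(U)$. It therefore equals $(\phi,\psi)(\upsilon(w))$, for a Borel selection $\upsilon(w)\in U$, and we set $r[w]=\delta_{\upsilon(w)}$. For $w\in(a_p,b_p)$ we set

$$r[w]=\beta_p(w)\delta_{\upsilon(a_p)}+(1-\beta_p(w))\delta_{\upsilon(b_p)},\qquad \beta_p(w)=\min\Big\{1,\frac{(b_p-w)^+}{b_p-a_p}\Big\}.$$

Thus each $w\in W$ is the mean source of a Gamkrelidze control $r[w]$ with cost $J(w)$, whose weights $\beta_p(w)$ are Lipschitz functions of $w$.

The adjoint state $z=z_w$ solves

$$L^*z=zf_y(y_w)+g_y(y_w),\qquad z=0\ \text{ on }\partial\Omega\times(0,T),\qquad z(T)=z^T.$$

We call $w$ *extremal* if $w\in M(z_w)$ a.e. Since $\min_K(zw+\Psi)=\min_U(z\phi+\psi)$, this says precisely that $r[w]$ satisfies the strong (Pontryagin) minimum principle. Optimal sources are extremal.

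By (A2), for $p\in P$ the equation $pf_y+g_y=0$ has a unique root $y_p(x,t)$. This function and the singular source $w_p=Ly_p-f(y_p)$ are smooth, with bounded derivatives.

For $\xi=(x,t)$ we put $|\xi|=\max(|x|_\infty,|t|^{1/2})$. Distances and Lipschitz constants in $\mathbb R^{d+1}$ refer to this metric, whose balls are the boxes $B_\lambda(\xi)$. We set $Q_\lambda=\{\xi:B_\lambda(\xi)\subset Q\}$. For $h\in\mathbb R^{d+1}$, we write $\delta_hv=v(\cdot+h)-v$. The symbol $\|\cdot\|$ denotes an $L^2$ norm, with the domain as a subscript when needed.

**Lemma 2.1.** *The following hold uniformly for $w,w'\in W$.*

*(i) The function $z_w$ is the gradient of $J(w)-\int_Q\Psi(w)$, and*

$$\|y_w\|_\infty+\|z_w\|_\infty\le C,\qquad\|z_w-z_{w'}\|\le\Lambda\|w-w'\|,\qquad\|z_w-z_{w'}\|_\infty\le C\|w-w'\|^{1/2}.$$

*(ii) If $\xi\in Q_{2R}$ and $R\le1$, then $y_w,z_w$ belong to $W^{2,1}_2(B_R(\xi))$ and are Lipschitz there with constant $C/R$.*

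*(iii) If in addition $\mu\le R$ and $0<\nu<1$, then on $B_\mu(\xi)$ the function $z_w$ differs from a polynomial of degree at most three by at most $C_\nu(\mu/R)^{4-\nu}$.*

*Proof.* Part (i) is standard (see [16, Ch. 5], [12, Ch. III]). The last inequality uses the $L^4$–$L^\infty$ estimate, valid since $4>(d+2)/2$, and the boundedness of $K$. For (ii) and (iii), rescale $B_R(\xi)$ to the unit box. Both equations have bounded right-hand sides, so the interior $L^q$ estimates bound $y_w,z_w$ in the parabolic Hölder class of order $2-\nu$. The right-hand side of the adjoint equation is then bounded in that class, and the interior Schauder estimate bounds $z_w$ in the class of order $4-\nu$ (see [12, Ch. IV]). Take its Taylor polynomial. □

## 3. The gradient method

Let $\gamma>0$ and $\tau_1,\tau_2\in(0,1)$.

**Algorithm**

*Step 1.* Choose $w_0\in W$ and set $k=0$.

*Step 2.* Put $z_k=z_{w_k}$. At each point of $Q$, let $v_k$ minimize $z_kv+\Psi(v)+\frac\gamma2(v-w_k)^2$ over $v\in K$. Set

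$$s_k=v_k-w_k,\qquad E_k=\int_Q\Big[z_ks_k+\Psi(v_k)-\Psi(w_k)+\frac\gamma2s_k^2\Big]dxdt.$$

*Step 3.* Let $\alpha_k$ be the largest $\alpha\in\{1,\tau_2,\tau_2^2,\dots\}$ with $J(w_k+\alpha s_k)-J(w_k)\le\tau_1\alpha E_k$.

*Step 4.* Set $w_{k+1}=w_k+\alpha_ks_k$, increase $k$ by one, and go to Step 2.

In terms of Gamkrelidze controls, Step 2 minimizes

$$\beta H(u)+(1-\beta)H(u')+\frac\gamma2\big[\beta\phi(u)+(1-\beta)\phi(u')-w_k\big]^2$$

over both atoms and the weight. Example (d) below explains why the Euclidean distance in $(\beta,u,u')$ is not used. If $U$ is an interval, $\phi(u)=u$ and $\psi$ is affine, the Algorithm is the gradient projection method of [3], without discretization or penalties.

We have $v_k=\Pi(w_k-z_k/\gamma)$, where the proximal map $\Pi:\mathbb R\to K$ is nondecreasing and 1-Lipschitz. With $\tilde z_k=z_k+\gamma s_k$,

$$v_k\in M(\tilde z_k),\qquad w_{k+1}=w_k+\frac{\alpha_k}\gamma(\tilde z_k-z_k).\tag{3.1}$$

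The fixed points are exactly the extremals. From now on, the positive constants $c,C$ depend only on the data and on $\gamma,\tau_1,\tau_2$, unless stated otherwise.

**Lemma 3.1.** *We have $\alpha_k\ge\alpha_*:=\min(1,\tau_2\gamma/\Lambda)$ and $\sum_k\|s_k\|^2\le C$. For $0<a\le1$, at most $Ca^{-9}$ indices $k$ satisfy $\|s_k\|_\infty>a$.*

*Proof.* By strong convexity, $E_k\le-\frac\gamma2\|s_k\|^2$. By Lemma 2.1 and the convexity of $\Psi$, we have $J(w_k+\alpha s_k)-J(w_k)\le\alpha E_k$ for $\alpha\le\min(1,\gamma/\Lambda)$. Since $J$ is bounded, the first two assertions follow.

By the properties of $\Pi$, the number $\Pi(w_{k+1}-z_k/\gamma)-w_{k+1}$ lies between $s_k$ and $(1-\alpha_k)s_k$. Hence

$$s_{k+1}^\pm\le s_k^\pm+\|z_{k+1}-z_k\|_\infty/\gamma.$$

Let $n$ be the least integer greater than $2|K|/(\alpha_*a)$. Suppose that $k\ge n$ and that $\|z_{j+1}-z_j\|_\infty\le\gamma a/(2n)$ for $k-n\le j<k$. Wherever $|s_k|>a$, all these $s_j$ have the sign of $s_k$ and modulus at least $a/2$. This would give $|w_k-w_{k-n}|>|K|$, so $\|s_k\|_\infty\le a$. On the other hand, $\sum_j\|z_{j+1}-z_j\|_\infty^4\le C$, so the assumed bound fails for at most $Ca^{-8}$ indices $j$. Each of them affects at most $n\le C/a$ indices $k$. □

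**Lemma 3.2.** *Let $k\le n$ and $a>0$. Suppose that, at some point $\xi$ and for $k\le i<n$,*

$$|\delta_hz_i|\le\gamma a,\qquad\Big|\sum_{i\le j<n}\alpha_j\delta_hz_j\Big|\le\gamma a.$$

*Then $(\delta_hw_n)^\pm\le(\delta_hw_k)^\pm+3a$ at $\xi$.*

*Proof.* Put $d_i=\delta_hw_i(\xi)$. We have $\delta_hv_i\le(d_i-\delta_hz_i/\gamma)^+$. Hence $d_{i+1}\le2a$ if $d_i\le a$, and $d_{i+1}\le d_i-\alpha_i\delta_hz_i/\gamma$ if $d_i>a$. Sum the second inequality over the indices following the last $i\in[k,n)$ with $d_i\le a$, or over all of $[k,n)$ if there is no such $i$. The negative part is treated symmetrically. □

## 4. Estimates at a single iteration

Fix $w\in W$, $p\in P$, $\lambda\le1/8$ and $\xi_0\in Q_{16\lambda}$. Subtracting the equations satisfied by $y_p$ and $p$, we get

$$(L-b)(y_w-y_p)=w-w_p,\qquad(L^*-f_y(y_w))(z_w-p)=q\,(y_w-y_p),$$

where $b$ and $q\ge c_0$ are the means of $f_y$ and $pf_{yy}+g_{yy}$ between $y_p$ and $y_w$. Rescale the variables parabolically so that $B_\lambda(\xi_0)$ becomes $B_1=B_1(0)$, and put

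$$e=w-w_p,\qquad\zeta=\lambda^{-4}(z_w-p).\tag{4.1}$$

Let $\mathcal D\varphi=(\varphi,\nabla\varphi,\nabla^2\varphi,\varphi_t)$, and keep the notation $L^*$ for the rescaled operator. Eliminating $y_w-y_p$, we obtain, for $\varphi\in W^{2,1}_2$ compactly supported in $B_8$,

$$\int e\varphi=\int q^{-1}(L^*\zeta-\lambda^2f_y\zeta)(L^*\varphi-\lambda^2b\varphi)=:\int\mathcal A\,\mathcal D\zeta\cdot\mathcal D\varphi.\tag{4.2}$$

By Lemma 2.1, the matrix $\mathcal A$ is bounded and Lipschitz on $B_8$, uniformly in $w,\lambda,\xi_0$. If $\varphi$ is supported in $B_5$ and $|h|\le1$, it follows that

$$\int\delta_he\,\varphi=\int\big[\mathcal A\,\mathcal D\delta_h\zeta+(\delta_h\mathcal A)\,\mathcal D\zeta(\cdot+h)\big]\cdot\mathcal D\varphi.\tag{4.3}$$

A *cutoff* is a compactly supported function $0\le\chi\le1$ all of whose positive powers are smooth, for example a product of bumps of the form $\exp(-1/(1-s^2))$. It satisfies $|\mathcal D\chi^a|\le C_{a,\nu}\chi^{a-\nu}$ for $0<\nu<a$. We fix cutoffs $\chi_1,\chi_2$ that are positive exactly on $B_7$ and $B_4$, respectively. Only finitely many cutoffs will be used.

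**Lemma 4.1.** *(i) If $\chi$ is a cutoff supported in $B_8$ and $0<\nu\le1$, then*

$$\int\chi^2e\zeta\ge c\|\chi\mathcal D\zeta\|^2-C_\nu\int\chi^{2-\nu}\zeta^2,\qquad\Big|\int\chi^2e\Big|\le C\|\chi\mathcal D\zeta\|.$$

*(ii) If $\chi$ is supported in $B_5$ and $|h|\le1$, then*

$$\int\chi^2\,\delta_he\,\delta_h\zeta\ge c\|\chi\mathcal D\delta_h\zeta\|^2-C|h|^2\|\mathcal D\zeta\|_{B_6}^2.$$

*Proof.* For compactly supported $\varphi$, the estimate $\|\mathcal D\varphi\|\le C(\|L^*\varphi\|+\|\varphi\|)$ gives

$$\int\mathcal A\mathcal D\varphi\cdot\mathcal D\varphi\ge c\|\mathcal D\varphi\|^2-C\|\varphi\|^2.$$

For general $\varphi$, both $\mathcal D(\chi\varphi)$ and $\chi^{-1}\mathcal D(\chi^2\varphi)$ differ from $\chi\mathcal D\varphi$ by at most $C_\nu\chi^{1-\nu/4}(|\nabla\varphi|+|\varphi|)$. Integration by parts gives

$$\int\chi^{2-\nu/2}|\nabla\varphi|^2\le\|\chi\Delta\varphi\|\,\|\chi^{1-\nu/2}\varphi\|+C_\nu\int\chi^{2-\nu}\varphi^2.$$

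By Young's inequality, we conclude that

$$\int\mathcal A\mathcal D\varphi\cdot\mathcal D(\chi^2\varphi)\ge c\|\chi\mathcal D\varphi\|^2-C_\nu\int\chi^{2-\nu}\varphi^2.$$

Part (i) follows by testing (4.2) with $\chi^2\zeta$ and with $\chi^2$. For (ii), test (4.3) with $\chi^2\delta_h\zeta$ and use

$$|\delta_h\mathcal A|\le C|h|,\qquad|\mathcal D(\chi^2\delta_h\zeta)|\le C\chi|\mathcal D\delta_h\zeta|,\qquad\|\delta_h\zeta\|_{B_5}\le C|h|\,\|\mathcal D\zeta\|_{B_6}.\qquad\square$$

Let $\rho>0$ be sufficiently small, depending only on the data and the parameters of the Algorithm. An index $k$ is *good* if $\|s_k\|_\infty\le\rho^{18}$, and *bad* otherwise. By Lemma 3.1, there are at most $C\rho^{-162}$ bad indices.

**Lemma 4.2.** *Let $w=w_k$ with $k$ good, let $\lambda\ge\rho$, and put $S=\sup_{B_8}|\zeta|+\lambda$. Then $\|\chi_1\mathcal D\zeta\|\le CS$, and*

$$|\zeta(\xi)-\zeta(\xi')|\le CS\,(|\xi-\xi'|^{3/8}+\rho),\qquad\xi,\xi'\in B_2.$$

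*Proof.* By (3.1) and the monotonicity of $M$, for $\xi,\xi'$ outside a null set,

$$(w(\xi)-w(\xi'))(\zeta(\xi)-\zeta(\xi'))\le C\rho^{18}\lambda^{-4}\le C\rho^{12}S^2.\tag{4.4}$$

Let $\bar w$ be the mean of $w$ with weight $\chi_1^2$. Integrating (4.4) in both points gives $\int\chi_1^2(w-\bar w)\zeta\le CS^2$. The rescaled $w_p$ has Lipschitz constant $C\lambda$, so Lemma 4.1(i) gives $|\bar w-w_p|\le C(\|\chi_1\mathcal D\zeta\|+\lambda)$. Therefore

$$c\|\chi_1\mathcal D\zeta\|^2\le\int\chi_1^2e\zeta+CS^2\le CS\|\chi_1\mathcal D\zeta\|+CS^2,$$

which proves the first assertion.

Next, (4.4) gives $\delta_he\,\delta_h\zeta\le C\rho^{12}S^2+C\lambda|h||\delta_h\zeta|$. We apply Lemma 4.1(ii) with $\chi_2$, and the embedding $W^{2,1}_2\subset L^8$, valid for $d\le3$ (see [12, Ch. II]). This yields

$$\|\delta_h\zeta\|_{L^8(B_3)}\le CS(|h|+\rho^6),\qquad|h|\le1.$$

Let $\zeta_a(\xi)$ be the mean of $\zeta$ on $B_a(\xi)$, a box of volume at least $ca^5$. For $\rho^6\le a\le1/3$ and $|\xi-\xi'|\le a$, Hölder's inequality gives

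$$|\zeta_{2a}(\xi)-\zeta_a(\xi)|+|\zeta_a(\xi)-\zeta_a(\xi')|\le CSa^{3/8}.$$

Since $\zeta$ has Lipschitz constant $C\lambda^{-4}$, its oscillation at distances of order $\rho^6$ is at most $C\rho^2\le CS\rho$. Summing over dyadic values of $a$ completes the proof. □

The next lemma shows that the transition zone between singular and nonsingular behavior is small, even when arbitrarily many iterations are superposed.

**Lemma 4.3.** *There is $\sigma\in(0,1]$, independent of $\rho$ and $w_0$, with the following property. For any set $I$ of good indices, let $F_I$ be the set of $\xi\in Q_{\sqrt\rho}$ such that*

*(a) $\operatorname{dist}(z_k(\xi),P)\le\rho^6$ for all $k\in I$;*

*(b) for some $k\in I$, we have $\sup_{B_{10\rho}(\xi)}|z_k-p|>\rho^{9/2}$ for every $p\in P$.*

*Then $|F_I|\le\rho^\sigma$.*

*Proof.* Let $\xi\in F_I$. Take $k$ as in (b) and $p$ with $|z_k(\xi)-p|\le\rho^6$, and put $\Theta(\lambda)=\sup_{B_\lambda(\xi)}|z_k-p|$. The interval $[10\rho,\rho^{9/10}]$ contains $n\ge\frac1{11}\log_2(1/\rho)$ integer powers $\lambda$ of $2$. Each satisfies $\Theta(\lambda)>\rho^{9/2}\ge\lambda^5$. The product of the ratios $\Theta(8\lambda)/\Theta(\lambda)$ telescopes, and is at most $(C\rho^{-9/2})^3\le2^{154n}$. Hence $\Theta(8\lambda)\le2^{308}\Theta(\lambda)$ for at least $n/2$ of these scales.

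At such a scale, apply Lemma 4.2 near a point $\xi'\in B_\lambda(\xi)$ where $|z_k-p|\ge\frac34\Theta(\lambda)$. For a fixed $c_1\in(0,1)$, we get

$$|z_k-p|\ge\tfrac12\Theta(\lambda)>\rho^6\quad\text{on }B_{c_1\lambda}(\xi').$$

By Lemma 2.1(ii), also $|z_k-p|\le C\rho^{2/5}$ on this box, so $p$ is the nearest point of $P$. By (a), the box is disjoint from $F_I$.

Let $\Delta(\xi'')=\operatorname{dist}(\xi'',F_I)$, and define

$$\mathcal N(\xi)=\int_{\{\xi''\in Q:\ |\xi''-\xi|<4\Delta(\xi'')/c_1\}}\Delta(\xi'')^{-d-2}\,d\xi''.$$

On $B_{c_1\lambda/2}(\xi')$ we have $c_1\lambda/2\le\Delta\le2\lambda$. So these boxes have bounded overlap as $\lambda$ varies, and each contributes at least $c$ to $\mathcal N(\xi)$. Thus $\mathcal N\ge cn$ on $F_I$.

Let $\mathbf M$ be the Hardy–Littlewood maximal operator for boxes. For $\varphi\ge0$ and $a\ge2$, with conjugate exponent $a'$, Fubini's theorem and the maximal inequality give

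$$\int\mathcal N\varphi\le C\int_Q\mathbf M\varphi\le Ca\|\varphi\|_{L^{a'}}.$$

Hence $\|\mathcal N\|_{L^a}\le Ca$, and $|F_I|\le(C'a/n)^a$. The choice $a=n/(2C')$ proves the lemma. □

## 5. Estimates along the iterations

Let $\ell>0$ be sufficiently small, and set

$$\rho=\ell^{1/200},\quad\varepsilon=\rho^{\sigma/65},\quad\mu=\ell\varepsilon^{-14},\quad N_1=\lfloor\ell^{-4}\varepsilon^{62}\rfloor,\quad N=\lceil\ell^{-4}\varepsilon^{-2}\rceil.\tag{5.1}$$

Then $\ell\ll\mu\ll\rho\ll\rho^{1/4}\ll\varepsilon$ and $N\le\ell^{-5}$. An oscillation of length $\ell$ needs about $\ell^{-4}$ iterations to act on itself through the adjoint. The number $N_1$ is slightly below this, and $N$ slightly above.

**Lemma 5.1.** *(Erasure) Let $B=B_\mu(\xi_0)$ with $\xi_0\in Q_{2\varepsilon}$, and let $0<n-k_0\le N_1$. Let $B'$ be the set of $\xi\in B$ such that $\operatorname{dist}(z_k(\xi),P)>\rho^6$ for some good $k\in[k_0,n)$. Then*

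$$\int_{B'}|\delta_hw_n|^2\le C\varepsilon^\kappa|B|,\qquad|h|\le\ell.$$

*Proof.* Let $p_i$ be a point of $P$ nearest to $z_i(\xi_0)$, with $p_i=0$ if $P$ is empty, and put

$$Z_k=\gamma^{-1}\sum_{k\le i<n}\alpha_i(z_i-p_i),\qquad k_0\le k\le n.$$

Apply Lemma 2.1(iii) with $R=\varepsilon$ and $\nu=\sigma/13000$, so that $\ell^\nu=\varepsilon$. On $B_{2\mu}(\xi_0)$, each $Z_k$ differs from a polynomial of degree at most three by at most $CN_1(\mu/\varepsilon)^{4-\nu}\le C\varepsilon$.

Let $k_*$ be the largest $k\in[k_0,n)$ with $\sup_B|Z_k|\ge\varepsilon^{-13}$, or $k_*=k_0$ if there is none. For $k\ge k_*$ we have $\sup_B|Z_k|\le\varepsilon^{-13}+C$. By equivalence of norms on polynomials of bounded degree,

$$|\delta_hZ_k|\le C\varepsilon^{-13}\ell/\mu+C\varepsilon\le C\varepsilon\quad\text{on }B.$$

Also $|\delta_hz_k|\le C\ell/\varepsilon\le C\varepsilon$. By Lemma 3.2, we have $|\delta_hw_n(\xi)|\le C\varepsilon^\kappa$ as soon as there are $i,i'\in[k_*,n)$ with

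$$\delta_hw_i(\xi)\ge-C\varepsilon^\kappa,\qquad\delta_hw_{i'}(\xi)\le C\varepsilon^\kappa.\tag{5.2}$$

Suppose first that the threshold $\varepsilon^{-13}$ is never reached. Let $\xi\in B'$, with corresponding good index $k$. Both $\tilde z_k(\xi)$ and $\tilde z_k(\xi+h)$ are within $C\rho^{18}$ of $z_k(\xi)$, so no point of $P$ lies between them. Then (2.1) and (3.1) give (5.2) with $i=i'=k$.

Suppose now that the threshold is reached. The Remez inequality [2] states that a nonzero polynomial $\pi$ of degree at most three satisfies

$$\big|\{\xi\in B:|\pi(\xi)|\le a\sup\nolimits_B|\pi|\}\big|\le Ca^{1/3}|B|.$$

Hence $|Z_{k_*}(\xi)|\ge2\varepsilon^{-10}$ outside a subset of $B$ of measure $C\varepsilon|B|$. Take such a point, say with $Z_{k_*}(\xi)>0$; the other sign is symmetric. By (3.1), at both $\xi$ and $\xi+h$,

$$\gamma^{-1}\sum_{k_*\le i<n}\alpha_i(\tilde z_i-p_i)=Z_{k_*}+w_n-w_{k_*}\ge\varepsilon^{-10}.$$

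The terms are bounded, and only $C\varepsilon^{-9}$ indices have $\|s_i\|_\infty>\varepsilon$. So there are $i,i'\in[k_*,n)$ with $\|s_i\|_\infty,\|s_{i'}\|_\infty\le\varepsilon$ and

$$\tilde z_i(\xi)>p_i,\qquad\tilde z_{i'}(\xi+h)>p_{i'}.$$

The numbers $\tilde z_i(\xi)$ and $\tilde z_i(\xi+h)$ are within $C\varepsilon$ of $z_i(\xi_0)$, so $p_i$ is the only point of $P$ that can lie between them. Thus (2.1) applies with $z'=\tilde z_i(\xi)$ and $z=\tilde z_i(\xi+h)$, and gives the first inequality in (5.2). The index $i'$ gives the second in the same way. □

Fix a smooth even probability density $m$ supported in $B_1$, and let $m_\ell(x,t)=\ell^{-d-2}m(x/\ell,t/\ell^2)$. Fix also a cutoff $\chi$ supported in $B_2$ whose integer translates have squares summing to one. For $\xi_0\in\rho\mathbb Z^d\times\rho^2\mathbb Z$, let $\chi_{\xi_0}$ be its copy at scale $\rho$ centered at $\xi_0$. For a given $\xi_0$, put

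$$X_k(h)=\rho^{-d-2}\int\chi_{\xi_0}^2|\delta_hw_k|^2,\qquad\bar X_k(a)=\int X_k(h)m_a(h)\,dh.$$

A good index $k$ is *quiet at* $\xi_0$ if $|z_k-p|\le\rho^{9/2}$ on $B_{8\rho}(\xi_0)$ for some $p\in P$.

**Lemma 5.2.** *(Damping) Let $\xi_0\in Q_{3\varepsilon}$ and $0\le n-k_0\le N$. Suppose that every good index in $[k_0,n)$ is quiet at $\xi_0$. Then*

*(i) $X_n(h)\le X_{k_0}(h)+C\varepsilon^\kappa$ for $|h|\le\ell$;*

*(ii) if $n-k_0=N$, then $\bar X_n(\ell)\le N^{-1}\sum_{k_0\le k<n}\bar X_k(\ell/2)+C\varepsilon^\kappa$.*

*Proof.* Rescale with $\lambda=\rho$. Then $X_k(h)=\int\chi^2|\delta_hw_k|^2$, and the shifts satisfy $|h|\le\tau:=\ell/\rho=\rho^{199}$. Since $\Pi$ is 1-Lipschitz and $|\delta_hz_k|\le C\tau$, every index satisfies

$$X_{k+1}(h)\le X_k(h)+C\tau.\tag{5.3}$$

For a quiet index $k$, with its value $p$, define $e_k,\zeta_k$ by (4.1) and put $\eta_k=\tilde z_k-p$. On $B_8$ we have $|\eta_k|\le C\rho^{9/2}$. Call $k$ *inner* if

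$$a_p+2\rho^{1/4}\le w_p(\xi_0)\le b_p-2\rho^{1/4},$$

and *marginal* otherwise. In Steps 1–3 we suppose that $[k_0,n)$ contains no marginal index.

*Step 1. Energy.* By Lemma 2.1(i), consecutive good indices have the same $p$. The good indices therefore form at most $C\rho^{-162}$ runs of consecutive indices, with $p$ constant on each run.

For real numbers with $\gamma s=\eta-z$ and $0<\alpha\le1$, we have

$$(e+\alpha s)^2-e^2\le2\alpha s(e+s)-\alpha s^2\le\frac{2\alpha}\gamma\big[\eta(e+s)-ze\big]+\frac\alpha{\gamma^2}z^2.\tag{5.4}$$

Apply this to $e_k,s_k,\eta_k$ and $z=\rho^4\zeta_k$. Since $k$ is inner, (3.1) gives

$$\eta_k(e_k+s_k)=\eta_k(v_k-w_p)\le-\rho^{1/4}|\eta_k|\quad\text{on }B_8.$$

Multiply by $\chi_1^2$ and integrate. Using Lemma 4.1(i) with $\nu=1/8000$, and $\rho^4\zeta_k=\eta_k-\gamma s_k$, we get

$$\int\chi_1^2\big[(w_{k+1}-w_p)^2-e_k^2\big]+c\rho^4\|\chi_1\mathcal D\zeta_k\|^2+c\rho^{1/4}\!\int\chi_1^2|\eta_k|\le C\rho^{-4}\!\int_{B_8}s_k^2+C\rho^{1/2}\!\int\chi_1^{2-\nu}|\eta_k|.$$

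The part of the last term where $\chi_1^\nu\ge\rho^{1/8}$ is at most $C\rho^{3/8}\int\chi_1^2|\eta_k|$, and is absorbed on the left. Elsewhere $\chi_1^{2-\nu}\le\rho^{1000}\le1/N$. In the rescaled variables, Lemma 3.1 gives $\sum_k\int_{B_8}s_k^2\le C\rho^{-5}$. The first term telescopes on each run. Hence

$$\sum_{k\in[k_0,n)\text{ good}}\Big(\|\mathcal D\zeta_k\|_{B_6}^2+\int_{B_6}|\eta_k|\Big)\le C\rho^{-166}.\tag{5.5}$$

*Step 2. Differences.* Apply (5.4) to the differences $\delta_h$ of the same quantities. By monotonicity of $M$,

$$\delta_h\eta_k\,(\delta_hv_k-\delta_hw_p)\le C\tau|\delta_h\eta_k|.$$

Lemma 4.1(ii) then gives

$$\int\chi^2\big[|\delta_h(w_{k+1}-w_p)|^2-|\delta_he_k|^2\big]+c\rho^4\|\chi\mathcal D\delta_h\zeta_k\|^2\le C\tau\Big(\|\mathcal D\zeta_k\|_{B_6}^2+\int_{B_6}|\eta_k|\Big).$$

Sum over each run. Removing $\delta_hw_p$ at the two ends of a run costs $C\tau$, and by (5.3) so does each bad index. By (5.5), the total error is at most $C\tau\rho^{-166}\le C\rho$. Thus, for every $k\in[k_0,n]$,

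$$X_n(h)+c\rho^4\sum_{i\in[k,n)\text{ good}}\|\chi\mathcal D\delta_h\zeta_i\|^2\le X_k(h)+C\rho.\tag{5.6}$$

This proves (i).

*Step 3. Change of scale.* For good $k$, put $\vartheta=\chi e_k$, so that $\|\delta_h\vartheta\|^2=X_k(h)+O(\tau)$. Let $A,A'$ be the convolutions with $m_\tau,m_{\tau/2}$. They are self-adjoint and commute, and

$$\int\|\delta_h\vartheta\|^2m_\tau(h)\,dh=2\langle(1-A)\vartheta,\vartheta\rangle.$$

The same identity holds for $A'$, so

$$\bar X_k(\ell)-\bar X_k(\ell/2)=2\langle(1-A)\vartheta,A'\vartheta\rangle-2\langle(1-A')\vartheta,A\vartheta\rangle+O(\tau).$$

Up to sign, each inner product is an average of $\langle\delta_h\vartheta,\varphi\rangle$ over $|h|\le\tau$, with a density independent of $k$. Here $|\varphi|+\tau|\nabla\varphi|+\tau^2|\mathcal D\varphi|\le C$, whence $|\mathcal D(\chi\varphi)|\le C\chi\tau^{-2}+C\tau^{-1}$. By (4.3),

$$|\langle\delta_h\vartheta,\varphi\rangle|\le C\tau^{-2}\|\chi\mathcal D\delta_h\zeta_k\|+C\tau^{-1}\|\mathcal D\zeta_k\|_{B_6}+C\tau.$$

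Sum over good $k$, using the Cauchy–Schwarz inequality with (5.5) and (5.6), and use $X_k\le C$ for bad $k$. We obtain

$$\frac1N\sum_{k_0\le k<n}\big[\bar X_k(\ell)-\bar X_k(\ell/2)\big]\le C\,\frac{\ell^{-2}+\tau^{-1}\rho^{-83}}{\sqrt N}+C\tau+\frac{C\rho^{-162}}N\le C\varepsilon.$$

Averaging (5.6) over $h$ and $k$ now gives (ii).

*Step 4. Marginal indices.* Suppose that there are marginal indices, and let $k$ be the last one. Say $w_p(\xi_0)<a_p+2\rho^{1/4}$; the other case is symmetric. By (A1), $v_k\ge a_p-C|\eta_k|^\kappa$, so $e_k\ge-C\rho^{\kappa/4}$ on $B_8$. Lemmas 4.1(i) and 4.2, with $S\le2\rho^{1/2}$, give $|\int\chi_1^2e_k|\le C\rho^{1/2}$. Hence $\int\chi_1^2|e_k|\le C\rho^{\kappa/4}$, and so $X_k(h)\le C\varepsilon^\kappa$. By (5.3), and by (5.6) on $[k+1,n)$, we get $X_n(h)\le C\varepsilon^\kappa$. This implies both assertions. □

## 6. Behavior in the limit

Extend functions on $Q$ by zero, and define

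$$D_\ell(w)=\int\|\delta_hw\|^2_{\mathbb R^{d+1}}\,m_\ell(h)\,dh,\qquad\omega(w,\ell)=\sup_{0<\ell'\le\ell}D_{\ell'}(w).$$

For each $w\in W$, we have $\omega(w,\ell)\to0$ as $\ell\to0$. If $w\in BV(Q)$, then $\omega(w,\ell)=O(\ell)$.

**Theorem 6.1.** *Under the hypotheses of Section 2, including (A1) and (A2), there are $\theta\in(0,1]$ and $C$ such that every sequence generated by the Algorithm satisfies*

$$\omega(w_k,\ell)\le C\ell^\theta+\omega\big(w_0,\min\{\ell,2k^{-1/5}\}\big),\qquad k\ge1,\ \ell>0.\tag{6.1}$$

*Every extremal $\bar w$ satisfies $\omega(\bar w,\ell)\le C\ell^\theta$.*

*Proof.* It suffices to consider small $\ell$. Use the parameters (5.1), and put $\theta=\kappa\sigma/13000$, so that $\varepsilon^\kappa=\ell^\theta$. Fix $n$, and let $k_0=\max(0,n-N)$. Divide $[k_0,n)$ into at most $C\varepsilon^{-64}$ consecutive blocks of at most $N_1$ indices. Let $F$ be the union of the sets $F_I$ of Lemma 4.3, where $I$ runs through the sets of good indices of the blocks. Then

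$$|F|\le C\varepsilon^{-64}\rho^\sigma=C\varepsilon.$$

We decompose $D_\ell(w_n)$ using $\sum\chi_{\xi_0}^2=1$. The centers $\xi_0\notin Q_{3\varepsilon}$ contribute only within distance $4\varepsilon$ of $\partial Q$, hence at most $C\varepsilon$. There are at most $C\rho^{-d-2}$ other centers, and they are of two kinds.

A center is of the first kind if some good index in $[k_0,n)$ is not quiet at it. Let $[k_1,n_1)$ be the last block containing such an index. Every $\xi\in B_{2\rho}(\xi_0)$ satisfies condition (b) of Lemma 4.3 for this block. If $\xi\notin F$, it must therefore violate condition (a). Cover $B_{2\rho}(\xi_0)$ by boxes of radius $\mu$ with bounded overlap, and apply Lemma 5.1 to each. This gives, for $|h|\le\ell$,

$$\int\chi_{\xi_0}^2|\delta_hw_{n_1}|^2\le C\int_F\chi_{\xi_0}^2+C\varepsilon^\kappa\rho^{d+2}.$$

All good indices in $[n_1,n)$ are quiet at $\xi_0$, so by Lemma 5.2(i) the same bound holds for $w_n$. The centers of the first kind thus contribute at most $C\varepsilon^\kappa$ in total.

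At the remaining centers, every good index in $[k_0,n)$ is quiet. Apply Lemma 5.2(i) if $n<N$, and Lemma 5.2(ii) if $n\ge N$. Summing over the centers, we obtain

$$D_\ell(w_n)\le C\ell^\theta+\begin{cases}D_\ell(w_0),&n<N,\\[2pt] \max\limits_{n-N\le k<n}D_{\ell/2}(w_k),&n\ge N.\end{cases}\tag{6.2}$$

Iterate (6.2) at the scales $\ell,\ell/2,\dots$. The index decreases at each step, so the first alternative occurs at some scale $\ell'\le\ell$. The errors form a geometric series. Since $N\le\ell^{-5}$ at each scale, the original index satisfies

$$n\le\sum_{i\ge0}(2^i\ell')^{-5}\le2\ell'^{-5}.$$

Hence $\ell'\le2n^{-1/5}$, and (6.1) follows. An extremal generates a constant sequence, so the last assertion follows by letting $k\to\infty$. □

**Theorem 6.2.** *Under the hypotheses of Theorem 6.1, let $0<s<\theta/4$.*

*(i) For every $w_0\in W$, the sequence $(w_k)$ is relatively compact in $L^2(Q)$. Its accumulation points form a nonempty compact connected set of extremals. For each of them, $r[\bar w]$ satisfies the strong minimum principle.*

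*(ii) The set of all extremals is bounded in $H^s(Q)$. If $w_0\in BV(Q)$, then the sources $w_k$ and the weights $\beta_p(w_k)$ are bounded in $H^s(Q)$, and every extremal $\bar w$ satisfies*

$$\|w_k-\bar w\|\le C\|y_{w_k}-y_{\bar w}\|^{\theta/(\theta+4)}.$$

*(iii) If $f$ is affine in $y$ and $g_{yy}\ge c_0>0$, then $(w_k)$ converges in $L^2(Q)$ to the unique minimizer $\bar w$ of $J$. If also $w_0\in BV(Q)$, then $\|w_k-\bar w\|\le Ck^{-\theta/(2\theta+8)}$.*

*The bounds on the iterates in (ii) and (iii) depend on the variation of $w_0$.*

*Proof.* (i) By Jensen's inequality, $\|w-m_\ell*w\|^2\le D_\ell(w)$. For fixed $\ell$, the functions $m_\ell*w$, $w\in W$, form a relatively compact set. So (6.1) shows that $(w_k)$ is totally bounded. Since $s_k\to0$ and $w\mapsto\Pi(w-z_w/\gamma)$ is continuous, every accumulation point is a fixed point. The accumulation set is connected because $w_{k+1}-w_k\to0$.

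(ii) We have $1-\hat m\ge c$ outside the unit box. By Plancherel's theorem, a bound $D_\ell(w)\le C\ell^\theta$ implies that the integral of $|\hat w|^2$ outside the Euclidean ball of radius $R$ is at most $CR^{-\theta/2}$. This gives the $H^s$ bounds, which are preserved by the Lipschitz maps $\beta_p$.

Let $\vartheta=w_k-\bar w$. Then $\|\vartheta-m_\ell*\vartheta\|\le C\ell^{\theta/2}$. The state equation, after moving $L$ onto the kernel, gives

$$\|m_\ell*\vartheta\|_{Q_\ell}\le C\ell^{-2}\|y_{w_k}-y_{\bar w}\|.$$

Since $|Q\setminus Q_\ell|\le C\ell$, we get $\|\vartheta\|\le C\ell^{\theta/2}+C\ell^{-2}\|y_{w_k}-y_{\bar w}\|$ for $\ell\le1$. Optimize in $\ell$.

(iii) Here $J$ is strictly convex, so its minimizer $\bar w$ is the only extremal, and convergence follows from (i). Put $d_k=J(w_k)-J(\bar w)$, so that $d_k\ge\frac{c_0}2\|y_{w_k}-y_{\bar w}\|^2$. Comparing $v_k$ with $w_k+a(\bar w-w_k)$ gives

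$$E_k\le\min_{0\le a\le1}(-ad_k+Ca^2)\le-cd_k^2.$$

Thus $d_{k+1}\le d_k-cd_k^2$, so $d_k\le C/k$, and (ii) gives the rate. □

In particular, when the Algorithm is the gradient projection method, all relaxed accumulation points of $(w_k)$ are classical.

We finally consider inexact iterations. If $\gamma\ge\Lambda$, then $\alpha_k=1$, and the Algorithm iterates the map $\mathcal Tw=\Pi(w-z_w/\gamma)$.

**Theorem 6.3.** *Under the hypotheses of Theorem 6.1, let $\gamma\ge\Lambda$. Let $w^k\in W$ satisfy $\|w^{k+1}-\mathcal Tw^k\|=O(a^k)$ for some $a\in(0,1)$. Then $(w^k)$ is relatively compact in $L^2(Q)$, and its accumulation points are extremal.*

*Proof.* Choose an integer $b>1+5/\theta$, and put $k_j=j^b$ and $n_j=k_{j+1}-k_j$. The map $\mathcal T$ is 2-Lipschitz, so for $k_j\le k\le k_{j+1}$,

$$\|w^k-\mathcal T^{k-k_j}w^{k_j}\|\le\epsilon_j,\qquad\epsilon_j=O(2^{n_j}a^{k_j}).$$

Both $\sum\epsilon_j$ and $\sum n_j^{-\theta/5}$ converge. Moreover, $\omega(\cdot,\ell)$ is Lipschitz on $W$, uniformly in $\ell$. Apply (6.1) successively on the intervals $[k_j,k_{j+1}]$, going backward from $k$. After crossing a complete interval, the scale is at most $2n_j^{-1/5}$. Hence, for $k\ge k_i$,

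$$\omega(w^k,\ell)\le C\ell^\theta+C\sum_{j\ge i}\big(\epsilon_j+n_j^{-\theta/5}\big)+\omega(w^{k_i},\ell).$$

Letting first $\ell\to0$ and then $i\to\infty$ proves relative compactness.

The strong convexity of the problem in Step 2, together with Lemma 2.1(i), gives

$$J(\mathcal Tw')\le J(w)+\gamma\|w-w'\|^2-\frac\gamma2\|w-\mathcal Tw'\|^2,\qquad w,w'\in W.$$

Take $w=\mathcal Tw^{k-1}$ and $w'=w^k$, and sum over $k$. It follows that $\mathcal Tw^k-w^k\to0$, so the accumulation points are fixed points. □

Theorem 6.3 applies to a progressively refining method with blockwise constant sources, in which the mesh is halved after every fixed number of iterations. The required hypothesis is that the blockwise constant discrete adjoint approximates $z_w$ in $L^2$ to some positive order in the mesh size, uniformly in $w$.

## 7. Examples

In all the examples, $\phi(u)=u$.

a) *Tracking with a nonlinear equation.* Let $g=\frac12(y-y_d)^2$, with $y_d$ smooth. Take $\psi=0$ or $\psi=-u^2$ on $U=[-1,1]$, or $\psi=(u^2-1)^2$ on $U=[-2,2]$. In each case $P=\{0\}$, so (A2) reduces to $g_{yy}=1>0$. Theorem 6.1 applies for every smooth $f$ with $f_y$ bounded above, for instance $f=y-y^3$, whether or not $J$ is convex.

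b) *Assumption (A2) cannot be omitted.* Let $\Omega=(0,1)$, $L=\partial_t-\partial_x^2$, $U=[-1,1]$, $f=\psi=0$, $y^0=z^T=0$ and $g=-y^2/2$. Let $w=\operatorname{sign}\sin(j\pi x)$, with $j$ a positive integer. By odd reflection, $y_w$ and $z_w$ vanish at the points $x=i/j$. By the maximum principle, $y_w$ has the sign of $w$, and $z_w$ has the opposite sign. So all these sources are extremal. As $j\to\infty$, they generate the relaxed control $\frac12(\delta_{-1}+\delta_1)$, and both assertions of Theorem 6.1 fail.

c) *The weight need not be piecewise smooth.* Fuller's self-similar extremal (see [18]) provides $a\in(0,1)$ and $Z\in W^{4,\infty}(-1,1)$ with $Z''''=-\operatorname{sign}Z$. This function vanishes on $[-1,0]$ and at the points $a^j$, $j\ge0$, and has alternating strict signs between them. Take

$$\Omega=(-1,1),\quad L=\partial_t-\partial_x^2,\quad f=0,\quad U=[-1,1],\quad\psi=-u^2,\quad g=\tfrac12(y-y_d)^2,$$

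where $y_d(x)$ is affine and equals $Z''$ at $x=\pm1$. Let $y^0=y_d-Z''$ and $z^T=Z$. The source $\bar w=-\operatorname{sign}Z$ has the stationary state $y^0$ and adjoint $Z$. It is therefore extremal, and is the unique minimizer of $J$. The weight $(1-\bar w)/2$ equals $1/2$ for $x<0$, and jumps infinitely often between $0$ and $1$ as $x\downarrow0$. By Theorem 6.2(iii) and the lower semicontinuity of the variation, the variation of $w_k$ tends to infinity for every initial source. For $w_0\in BV(Q)$, the $H^s$ norms nevertheless remain bounded.

d) *The Euclidean metric can stall.* Let $U=[-1,1]$, $\psi=u/2-u^2$, $f=-1$, $g=y^2/2$ and $y^0=z^T=0$. The constant Gamkrelidze triple $(\beta,u,u')=(0,0,1)$ gives $y=z=0$. The gradient of $\beta H(u)+(1-\beta)H(u')$ at this triple is $(1/2,0,-3/2)$, so it is a fixed point of gradient projection on $[0,1]\times U\times U$. It violates the strong minimum principle, since $\psi(-1)<\psi(1)$. By Theorem 6.2(iii), the Algorithm of Section 3, started from the same control, converges to the optimal mean source.

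## References

[1] F. Bernis, Finite speed of propagation and asymptotic rates for some nonlinear higher order parabolic equations with absorption, Proc. Roy. Soc. Edinburgh Sect. A, 104 (1986) 1-19.

[2] Yu. A. Brudnyi and M. I. Ganzburg, On an extremal problem for polynomials in n variables, Math. USSR-Izv., 7 (1973) 345-356.

[3] I. Chryssoverghi, Discretization methods for semilinear parabolic optimal control problems, Int. J. Numer. Anal. Model., 3 (2006) 437-458.

[4] L. van den Dries and C. Miller, Geometric categories and o-minimal structures, Duke Math. J., 84 (1996) 497-540.

[5] J. C. Dunn, Global and asymptotic convergence rate estimates for a class of projected gradient processes, SIAM J. Control Optim., 19 (1981) 368-400.

[6] J. Frehse, Zum Differenzierbarkeitsproblem bei Variationsungleichungen höherer Ordnung, Abh. Math. Sem. Univ. Hamburg, 36 (1971) 140-149.

[7] G. Friesecke and J. B. McLeod, Dynamics as a mechanism preventing the formation of finer and finer microstructure, Arch. Rational Mech. Anal., 133 (1996) 199-247.

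[8] M. Fukushima and H. Mine, A generalized proximal point algorithm for certain non-convex minimization problems, Internat. J. Systems Sci., 12 (1981) 989-1000.

[9] H. S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal., 57 (2004) 35-61.

[10] P. Koskela and S. Rohde, Hausdorff dimension and mean porosity, Math. Ann., 309 (1997) 593-609.

[11] M. A. Krasnosel'skii and A. V. Pokrovskii, Systems with Hysteresis, Springer, Berlin, 1989.

[12] O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, Linear and Quasi-linear Equations of Parabolic Type, Amer. Math. Soc., Providence, 1968.

[13] C. Natemeyer and D. Wachsmuth, A proximal gradient method for control problems with nonsmooth and nonconvex control cost, arXiv:2007.11426, 2020.

[14] F. Pörner and D. Wachsmuth, An iterative Bregman regularization method for optimal control problems with inequality constraints, arXiv:1603.05792, 2016.

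[15] J. Preininger and P. T. Vuong, On the convergence of the gradient projection method for convex optimal control problems with bang-bang solutions, Comput. Optim. Appl., 70 (2018) 221-238.

[16] F. Tröltzsch, Optimal Control of Partial Differential Equations, Amer. Math. Soc., Providence, 2010.

[17] L. J. Williamson and E. Polak, Relaxed controls and the convergence of optimal control algorithms, SIAM J. Control Optim., 14 (1976) 737-756.

[18] M. I. Zelikin and V. F. Borisov, Theory of Chattering Control, Birkhäuser, Boston, 1994.
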